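# Newton Directions Suffice for Convergence of Order Two on Smooth Monotone Complementarity Problems with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized Newton method for the Kanzow–Kleinmichel reformulation of the nonlinear complementarity problem, which includes the Fischer–Burmeister reformulation. We leave the Newton equation unchanged and choose only the step length. Suppose that the mapping is monotone and of class $C^4$ on $\mathbb R^n$, that the problem is solvable, and that a local error bound holds at every solution. We prove that the iterates converge to a solution, R-quadratically and with Q-order two, from every starting point with positive residual, for example any vector with negative components. The limit may be nonisolated and degenerate, and all its generalized Jacobians may be singular. It minimizes a weighted $\ell_1$ norm of $(x,F(x))$ over the solution set. From the same starting points, the same rate holds for every feasible linear complementarity problem with a sufficient matrix.

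**Key words:** nonlinear complementarity problems; generalized Newton method; nonisolated solutions; error bound; global convergence; order of convergence

**Las direcciones de Newton bastan para la convergencia de orden dos en problemas de complementariedad monótonos y suaves con cota de error**

**Resumen.** Para problemas solubles, monótonos y de clase $C^4$ con una cota de error local, una regla de tamaño de paso hace que el método de Newton generalizado converja con orden dos desde todo punto con residuo positivo, sin modificar la ecuación de Newton.

## 1 Introduction

Given a smooth mapping $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

We write $S$ for its solution set. A solution is *degenerate* if $x_i=F_i(x)=0$ for some $i$. Degenerate and nonisolated solutions are common in applications. Path flows in a traffic equilibrium are rarely unique, and redundant constraints in a convex program produce nonunique multipliers.

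Kanzow and Kleinmichel [1] introduced the functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4).$$

The case $\lambda=2$ is the Fischer–Burmeister function [2]. For any fixed $\lambda$, problem (1) is equivalent to the nonsmooth system

$$\Phi(x)=0,\qquad \Phi_i(x)=\varphi_\lambda(x_i,F_i(x)). \tag{2}$$

The classical theory of Newton's method for (2) obtains fast convergence from nonsingularity of generalized Jacobians at the solution [1],[3],[4]. Arenas, Martínez and Pérez [5] use a hypothesis of this kind for least change secant methods, and leave globalization as future work. They also report that, on the modified Mathiesen problem, all their methods stop after three iterations, at different solutions. That problem has a segment of solutions. Although it is not monotone, it suggests the question studied here: does the Newton direction for (2) need a regular solution in order to converge fast?

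The known ways of removing regularity change the subproblem. Under error bounds, fast convergence is obtained by Levenberg–Marquardt terms [6], by linear programming subproblems [7], by proximal steps combined with identification of active indices [8], or by regularized linearized generalized equations [9]. Of these, [8] is closest to our setting. Fischer [10] treats positive semidefinite linear problems with a damped and perturbed Newton method, whose quadratic rate requires definiteness on a subspace. For polyhedral projection, Ding, Feng and Li [11] avoid regularization by moving to an extreme point at which a nonsingular Jacobian exists.

Interior-point methods for monotone linear problems converge quadratically without uniqueness [12]. Those based on Newton steps need a strictly complementary solution [13], a requirement removed by higher-order steps in [14]. For the unmodified Newton method, the known behavior near certain singular solutions is linear convergence [15].

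We show that a step-length rule is enough. Let $F$ be monotone and $C^4$ on $\mathbb R^n$, let $S\neq\emptyset$, and assume a local error bound at every solution. From every $x_0$ with $\Phi(x_0)>0$, our iteration

$$x_{k+1}=x_k-\alpha_k\Phi'(x_k)^{-1}\Phi(x_k),\qquad 0<\alpha_k<1,$$

converges to a solution $x^*$, and $\|x_{k+1}-x^*\|\le Ck^6\|x_k-x^*\|^2$ for large $k$. We assume neither strict complementarity nor boundedness of $S$, and there is no exceptional set among these starting points. To our knowledge, no result of this kind was available for the unmodified Newton direction.

The difficulty is that the Newton step need not be small near $S$. We prove that its length is comparable to the sum of two quantities. Under short steps one of them decreases, while the other grows unless it is already small. The second quantity is bounded, so it cannot keep growing, and this forces the acceptance of almost full steps.

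We borrow three classical ideas. The continuous Newton flow preserves the direction of the residual [16]. Interior-point methods keep residual components comparable and stop slightly short of a full step. Instability can be detected by a function that increases along trajectories, as in Chetaev's theorem [17].

Section 2 describes the Newton equation for (2). Section 3 gives the algorithm and its global convergence, and Section 4 proves the rate. Section 5 treats sufficient matrices. Section 6 contains examples, and Section 7 some final remarks.

## 2 Reformulation of the NCP and level curves of the Kanzow function

Norms are Euclidean and vector inequalities are componentwise. Put

$$c=\frac\lambda4,\qquad \rho=\frac{\varphi_\lambda}{2(1-c)},\qquad R=\frac{\Phi}{2(1-c)}.$$

The square root in $\varphi_\lambda$ is a norm on $\mathbb R^2$. Hence $\rho$ is symmetric, convex, Lipschitz, positively homogeneous, and smooth away from the origin.

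**Lemma 2.1.** *Let $\rho=\rho(a,b)$, $\tilde a=a+\rho$ and $\tilde b=b+\rho$. Then*

$$\tilde a\ge0,\qquad \tilde b\ge0,\qquad \tilde a\tilde b=c\rho^2,\qquad |\min(a,b)|\le2|\rho|. \tag{3}$$

*Away from the origin, $\nabla\rho=-(\tilde b,\tilde a)/\sqrt{(a-b)^2+\lambda ab}$.*

*Proof.* The number $\rho$ is the larger root of the convex quadratic $p(z)=(a+z)(b+z)-cz^2$. Since $p(-a)\le0$ and $p(-b)\le0$, the first three assertions follow. The fourth follows from $\min(a,b)=\min(\tilde a,\tilde b)-\rho$. Implicit differentiation of $p(\rho)=0$ gives the gradient. $\square$

For $x\in\mathbb R^n$, write $\tilde x=x+R(x)$ and $\tilde w=F(x)+R(x)$. On the open set

$$\Omega=\{x:\Phi_i(x)\ne0\text{ for all }i\},$$

both vectors are positive and $\Phi$ is as smooth as $F$. We have $\Phi(x)>0$ exactly when $\min(x,F(x))<0$, and in particular whenever $x<0$.

Recall that $F$ is *monotone* if $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$.

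**Lemma 2.2.** *Let $F$ be monotone and $C^1$, and let $x\in\Omega$. Then $\Phi'(x)$ is nonsingular. If $\Phi'(x)s=-\Phi(x)$, then for each $i$ the pair*

$$\big(x_i+s_i,\ F_i(x)+(F'(x)s)_i\big)$$

*is a multiple of $(\tilde x_i,-\tilde w_i)$.*

*Proof.* If $\Phi'(x)h=0$, Lemma 2.1 gives $h_i(F'(x)h)_i=-(\tilde w_i/\tilde x_i)h_i^2$. Since $h^TF'(x)h\ge0$, we get $h=0$. By Euler's identity $\rho=\nabla\rho\cdot(a,b)$, the $i$th Newton equation says that the displayed pair is orthogonal to $(\tilde w_i,\tilde x_i)$. $\square$

The next inequality is the usual boundedness argument of interior-point theory, applied to the shifted variables.

**Lemma 2.3.** *Let $F$ be monotone, let $x,y\in\mathbb R^n$, and write $R=R(x)$. Then*

$$\tilde x^T(F(y)+R)+\tilde w^T(y+R)\le c\|R\|^2+(y+R)^T(F(y)+R). \tag{4}$$

*If $y\in S$, then*

$$R^T(x+F(x))\le R^T(y+F(y)). \tag{5}$$

*Proof.* Expand $(\tilde x-y-R)^T(\tilde w-F(y)-R)\ge0$ and use (3). If $y\in S$, the left side of (4) is at least $R^T(x+F(x))+2\|R\|^2$, and the right side equals $R^T(y+F(y))+(1+c)\|R\|^2$. $\square$

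## 3 Algorithm and convergence theory

Let $s$ be the Newton step at $x\in\Omega$. A length $\alpha\in(0,1)$ is *$\varepsilon$-admissible* if

$$|\Phi_i(x+\alpha s)-(1-\alpha)\Phi_i(x)|\le\varepsilon(1-\alpha)|\Phi_i(x)|,\qquad i=1,\dots,n. \tag{6}$$

The algorithm tries an almost full step whenever the residual has decreased sufficiently. Otherwise it backtracks from a short one.

**Algorithm 1.** Given $\lambda\in(0,4)$, $\eta\in(0,\frac12]$ and $x_0\in\Omega$, set $j=1$ and $\tau=\|\Phi(x_0)\|$. For $k=0,1,\dots$:

1. Solve $\Phi'(x_k)s_k=-\Phi(x_k)$.
2. If $\|\Phi(x_k)\|>\tau$, go to Step 3. Otherwise call $k$ a *checkpoint* and set, in this order,
$$j\leftarrow j+1,\qquad \tau\leftarrow\frac{\|\Phi(x_k)\|}{j},\qquad \alpha=\frac1{1+j^5\|\Phi(x_k)\|}.$$
If $\|s_k\|\le j\|\Phi(x_k)\|$ and $\alpha$ is $\eta/j^2$-admissible, set $\alpha_k=\alpha$ (a *long step*) and go to Step 4.
3. Let $\alpha_k$ be the first of $\frac1j,\frac1{2j},\frac1{4j},\dots$ that is $\eta/(k+1)^2$-admissible (a *short step*).
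4. Set $x_{k+1}=x_k+\alpha_ks_k$.

Let $j_k$ be the value of $j$ after Step 2. Then $2\le j_k\le k+2$, and at every checkpoint

$$\|\Phi(x_k)\|\le\|\Phi(x_0)\|/(j_k-1)!. \tag{7}$$

### 3.1 Assumptions

**H1.** $F$ is monotone and of class $C^4$ on $\mathbb R^n$, and $S\ne\emptyset$.

**H2.** $x_0\in\Omega$, and at least one of the following holds:

- (a) $\Phi(x_0)>0$;
- (b) $F$ is affine, and some $y>0$ satisfies $F(y)>0$;
- (c) the sublevel sets of $\|\Phi\|$ are bounded.

**H3.** Every solution has a neighborhood on which $\operatorname{dist}(x,S)\le C\|\min(x,F(x))\|$ for some constant $C$.

Condition H2(a) places no restriction on the problem, since $x_0=(-1,\dots,-1)$ satisfies it. Condition H3 is the standard local error bound. It holds for every affine $F$ [18]. It also holds for $F(x)=E^TG(Ex)+q$ with $G$ strongly monotone and Lipschitz [19], a form that occurs in traffic equilibrium.

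### 3.2 A global convergence theory

Define

$$t_k=\prod_{l<k}(1-\alpha_l),\qquad r^k=R(x_k)/t_k.$$

**Theorem 3.1.** *Under H1 and H2, Algorithm 1 is well defined, $\{x_k\}$ is bounded, and $t_k\to0$. The vectors $r^k$ converge to a vector $r^*$ with*

$$e^{-5\eta}\le r_i^*/R_i(x_0)\le e^{5\eta}\qquad\text{for all }i. \tag{8}$$

*Every accumulation point belongs to $S$ and minimizes $(r^*)^T(y+F(y))$ over $y\in S$.*

*Proof.* At a point of $\Omega$, the Newton step exists by Lemma 2.2, and all small lengths are admissible. An admissible step stays in $\Omega$.

By (6), $r_i^{k+1}/r_i^k$ differs from $1$ by at most the tolerance used at iteration $k$. These tolerances are at most $\frac12$, and their sum is less than $\frac52\eta$. Thus $r^k$ converges, and the bounds (8) hold for every $r^k$ and for the limit.

We next prove boundedness. In case (a), divide (5) by $t_k$. This bounds $(r^k)^T(\tilde x_k+\tilde w_k)$ from above. The weights are bounded below by a positive constant and $\tilde x_k,\tilde w_k\ge0$, so $\{x_k\}$ is bounded.

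In case (b), each $R_i$ is convex, so $R(x_{k+1})\ge(1-\alpha_k)R(x_k)$ and $R(x_k)\ge t_kR(x_0)$. For $y_k=t_kx_0+(1-t_k)y$, it follows that

$$y_k+R(x_k)\ge t_k\tilde x_0+(1-t_k)y,\qquad F(y_k)+R(x_k)\ge t_k\tilde w_0+(1-t_k)F(y).$$

The vectors on the left are bounded, and their components are bounded below by a positive constant. Inequality (4), applied to $x_k$ and $y_k$, therefore bounds $\tilde x_k$. Case (c) follows from the boundedness of $R(x_k)$.

Suppose that $t_k\not\to0$. The iterates then lie in a compact subset of $\Omega$, and by (7) there are finitely many checkpoints. The steps $s_k$ are bounded, and

$$\Phi(x_k+\alpha s_k)=(1-\alpha)\Phi(x_k)+O(\alpha^2)$$

uniformly for small $\alpha$. Step 3 consequently gives $\alpha_k\ge C^{-1}/(k+1)$ for large $k$. Hence $t_k\to0$, a contradiction.

It follows that $\Phi(x_k)\to0$. Dividing (5) by $t_k$ and passing to a subsequence proves the last assertion. $\square$

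In particular, there are infinitely many checkpoints, and $j_k\to\infty$.

## 4 Convergence of order two for $\Phi(x)=0$

Throughout this section we assume H1–H3.

### 4.1 The solution set

For each $i$, define

$$(a_i(x),b_i(x))=\begin{cases}(x_i,F_i(x))&\text{if }y_i>0\text{ for some }y\in S,\\ (F_i(x),x_i)&\text{otherwise.}\end{cases}$$

Then $R_i=\rho(a_i,b_i)$, and for all $x,h$,

$$(a'(x)h)_i(b'(x)h)_i=h_i(F'(x)h)_i,\qquad \|h\|\le\|a'(x)h\|+\|b'(x)h\|. \tag{9}$$

Let $V$ be the subspace parallel to the affine hull of $S$. The first part of the following lemma is classical.

**Lemma 4.1.** *The set $S$ is closed and convex, $b=0$ on $S$, and $a$ is affine on $S$. For $v\in V$, the vector $\bar v=a'(y)v$ does not depend on $y\in S$, and $b'(y)v=0$. Moreover,*

$$\bar v^Tb'(y)=0\qquad(v\in V,\ y\in S). \tag{10}$$

*Proof.* For $y,y'\in S$,

$$0\le(y-y')^T(F(y)-F(y'))=-y^TF(y')-y'^TF(y)\le0.$$

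Thus $y_iF_i(y')=0$ for every $i$, and $b=0$ on $S$.

Let $(z,w)=\theta(y,F(y))+(1-\theta)(y',F(y'))$, with $\theta\in[0,1]$. For every $x$,

$$(x-z)^T(F(x)-w)=\theta(x-y)^T(F(x)-F(y))+(1-\theta)(x-y')^T(F(x)-F(y'))\ge0.$$

Taking $x=z+\varepsilon h$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $F(z)=w$. Hence $S$ is convex and $F$ is affine on it.

The statements about derivatives along $V$ hold on the relative interior of $S$, and by continuity on $S$. Finally, apply monotonicity and (9) to $h+\theta v$. This gives

$$(a'(y)h)^Tb'(y)h+\theta\,\bar v^Tb'(y)h\ge0$$

for all real $\theta$, which proves (10). $\square$

For $y\in S$, let $\beta(y)=\{i:a_i(y)=0\}$ be its set of degenerate indices, and put $\beta_0=\bigcap_{y\in S}\beta(y)$.

**Lemma 4.2.** *Uniformly for $y$ in a compact subset of $S$,*

$$\operatorname{dist}(h,V)\le C\big(\|b'(y)h\|+\|a'_{\beta_0}(y)h\|\big)\qquad(h\in\mathbb R^n).$$

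*Proof.* By continuity and compactness, it suffices to show that the right side vanishes exactly on $V$. It vanishes on $V$ by Lemma 4.1.

Conversely, suppose that it vanishes at $h$. By convexity, some $y^\circ\in S$ has $\beta(y^\circ)=\beta_0$. For large $K$, the vector $u=h+K(y^\circ-y)$ satisfies $b'(y)u=0$ and $a_i'(y)u\ge0$ for $i\in\beta(y)$. Thus $\min(a,b)$ is $O(\theta^2)$ at $y+\theta u$ as $\theta\downarrow0$. By H3, $\operatorname{dist}(y+\theta u,S)=O(\theta^2)$. Hence $u\in V$, and so $h\in V$. $\square$

**Lemma 4.3.** *Let $f$ be $C^4$ on an open set $U$, with $f=0$ and $f'=0$ on $S\cap U$. Let $x$ range over a compact subset of $U$, let $y$ be its projection onto $S$, and let $d=\|x-y\|$ be small. Uniformly for unit vectors $v\in V$,*

$$f(x),\ \ f'(x)v,\ \ f''(x)[v,v]=O(d^2),\qquad f'(x),\ \ f''(x)[v,\cdot]=O(d).$$

*Both $f'(x)(x-y)$ and $f''(y)[x-y,x-y]$ equal $2f(x)+O(d^3)$.*

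*Proof.* If a $C^1$ function vanishes on $S\cap U$, so does its derivative along $v$, first at relative interior points and then by continuity. Hence $f$, $\partial_vf$ and $\partial_v^2f$ vanish on $S\cap U$ together with their first derivatives. All the estimates follow by Taylor expansion at $y$. $\square$

### 4.2 The Newton step near the solution set

From now on, constants do not depend on $k$, and $A\asymp B$ means $A=O(B)$ and $B=O(A)$. By Theorem 3.1, (3), H3 and the convexity of $S$,

$$|R_i(x_k)|\asymp t_k,\qquad \operatorname{dist}(x,S)=O(t_k)\quad\text{for }x\in[x_k,x_{k+1}]. \tag{11}$$

Choose an accumulation point $x^*$ with the largest number of degenerate indices. Put $\beta=\beta(x^*)$, let $N$ be its complement, and define

$$\ell_k=t_k+\|a_\beta(x_k)\|.$$

Then $\liminf\ell_k=0$. There are $\mu,\ell_*>0$ and $k_*$ such that

$$k\ge k_*,\quad \ell_k\le\ell_*\quad\Longrightarrow\quad a_i(x_k)\ge\mu\ \text{ for all }i\in N. \tag{12}$$

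Otherwise some accumulation point would have a degenerate set strictly containing $\beta$.

Call $k$ *good* if it satisfies the left side of (12). We shall decrease $\ell_*$ and increase $k_*$ finitely many times. This preserves (12) and all estimates already proved for good indices.

Let $V_0=\{v\in V:\bar v_\beta=0\}$, and let $P$ be the orthogonal projector onto $\{\bar v:v\in V_0\}$. Define

$$\Theta=PR,\qquad g_k=\frac{\Theta(x_k)}{t_k^2},\qquad \sigma_k=\|g_k\|+\ell_k.$$

The function $\Theta$ involves only $R_N$, so it is $C^4$ on $U=\{x:a_N(x)>0\}$. Since $\nabla\rho(a,0)=(0,-1)$ for $a>0$, equation (10) gives $\Theta'=-Pb'=0$ on $S\cap U$. Lemma 4.3 therefore applies to $\Theta$. In particular,

$$\sigma_k=O(1)\qquad\text{for good }k. \tag{13}$$

In the next two lemmas we omit the index $k$ where possible. We write $y$ for the projection of $x=x_k$ onto $S$, and

$$a^+=a(x)+a'(x)s,\qquad b^+=b(x)+b'(x)s.$$

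**Lemma 4.4.** *For good $k$,*

$$\|s\|\asymp\sigma,\qquad \|a_\beta^+\|+\|b_\beta^+\|=O(\ell\sigma),$$

*and*

$$s=v-(x-y)+O(t\sigma)\quad\text{for some }v\in V\text{ with }v=O(\sigma). \tag{14}$$

*Proof.* Put $\tilde a=a(x)+R(x)$ and $\tilde b=b(x)+R(x)$. By (3), (11) and (12),

$$\tilde b=O(t),\quad \tilde a_\beta=O(\ell),\quad \tilde a_{\beta_0}=O(t),\quad \tilde a_i\asymp1\ \text{ and }\ \tilde b_i\asymp t^2\ \ (i\in N).$$

By Lemma 2.2, $(a_i^+,b_i^+)=\zeta_i(\tilde a_i,-\tilde b_i)$ for some $\zeta_i$. Set

$$\xi_i=\zeta_i\ \ (i\in\beta),\qquad \xi_i=\zeta_i-1\ \ (i\in N),\qquad Z=\|\xi\|+\ell.$$

Note that $t\le\ell\le Z$.

*Step 1: a comparison point.* The linear map $v\mapsto\bar v_\beta$ on $V$ has kernel $V_0$, so

$$\operatorname{dist}(v,V_0)\le C\|\bar v_\beta\|\qquad(v\in V). \tag{15}$$

Let $z$ be the projection of $y$ onto $x^*+V_0$. Then $z-y\in V$. Since $a_\beta(y)=O(\ell)$, applying (15) to $y-x^*$ gives $z-y=O(\ell)$. Define

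$$a^z=a(x)+a'(x)(z-x),\qquad b^z=b(x)+b'(x)(z-x).$$

Splitting $z-x=(y-x)+(z-y)$, we find

$$a^z=a(x^*)+\overline{z-x^*}+O(t\ell),\qquad b^z=O(t\ell).$$

In particular, $a^z_\beta=O(t\ell)$. Also $a_N^z=\tilde a_N+O(\ell)$.

Let $h=x+s-z$. Then $a'(x)h=a^+-a^z$ and $b'(x)h=b^+-b^z$, so

$$(a'(x)h)_i=\xi_i\tilde a_i+\begin{cases}O(\ell),&i\in N,\\ O(t\ell),&i\in\beta,\end{cases}\qquad b'(x)h=O(tZ). \tag{16}$$

By (9), $h=O(Z)$, and hence $s=O(Z)$.

*Step 2: decomposition of $h$.* Write $h=h_0+h_1+h_2$, with $h_0\in V_0$, $h_1\in V\cap V_0^\perp$ and $h_2\in V^\perp$. By (16), $a'_{\beta_0}(x)h=O(tZ)$. The derivatives at $x$ and $y$ differ by $O(t)$, so Lemma 4.2 gives $h_2=O(tZ)$. Therefore

$$a'(x)h=\bar h_0+\bar h_1+O(tZ). \tag{17}$$

The $\beta$ components of (16) and (17), together with (15), give $h_1=O(\ell Z)$.

With $v=h_0+h_1+z-y\in V$, we now have

$$s=v-(x-y)+h_2,\qquad v=O(Z),\qquad h_2=O(tZ). \tag{18}$$

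The Newton equation implies $\Theta'(x)s=-\Theta(x)$. By (18) and Lemma 4.3, its left side is $-2\Theta(x)+O(t^2Z)$. Thus

$$g=O(Z). \tag{19}$$

*Step 3: monotonicity.* We claim that

$$Z=O(\sigma)\qquad\text{and}\qquad Z=O(\|s\|+\ell). \tag{20}$$

For $u\in V$, Lemma 4.3 applies to $f=\bar u^Tb$, by (10). Hence

$$\bar u^Tb^z=f(x)-f'(x)(x-y)+f'(x)(z-y)=-\bar u^Tb(x)+O(t^2\ell\|u\|),$$

and this quantity is $O(t^2\|u\|)$. Use the equality for $u=h_0$ and the bound for $u=h_1$. With (17) and $b^z=O(t\ell)$, we obtain

$$(a'(x)h)^Tb^z=-\bar h_0^Tb(x)+O(t^2\ell Z). \tag{21}$$

For $i\in\beta$ we have $b_i^+=-\xi_i\tilde b_i$, and (16) gives

$$(a'(x)h)_ib_i^+=-cR_i(x)^2\xi_i^2+O(t^2\ell Z).$$

For $i\in N$ we have $b_i^+=-\xi_i\tilde b_i-\tilde b_i$. Using (16) for the first term and (17) for the second,

$$(a'(x)h)_ib_i^+=-cR_i(x)^2\xi_i^2-(\bar h_0)_i\tilde b_i+O(t^2\ell Z).$$

Sum over $i$ and subtract (21). Since $(\bar h_0)_\beta=0$ and $\bar h_0^T(\tilde b-b(x))=\bar h_0^TR(x)=t^2\bar h_0^Tg$, we get

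$$0\le h^TF'(x)h=-c\sum_iR_i(x)^2\xi_i^2-t^2\bar h_0^Tg+O(t^2\ell Z).$$

By (11), this implies

$$Z^2\le C\big(\|h_0\|\,\|g\|+\ell Z\big).$$

The bound $h_0=O(Z)$ gives the first part of (20). The bounds (19) and $\|h_0\|\le\|s\|+O(\ell)$ give the second.

*Step 4: conclusion.* We have shown that $Z\asymp\sigma\asymp\|s\|+\ell$. Thus (14) follows from (18), and $(a_\beta^+,b_\beta^+)=O(\ell Z)=O(\ell\sigma)$.

Finally, $t=O(\|s\|)$ by the Newton equation, and $\|a_\beta(x)\|\le\|a_\beta^+\|+O(\|s\|)$. Consequently $\ell\le C(\|s\|+\ell^2)$. After decreasing $\ell_*$, we get $\ell=O(\|s\|)$, and therefore $\|s\|\asymp\sigma$. $\square$

Put $\omega_k=\alpha_k/(1-\alpha_k)$, so that $t_k/t_{k+1}=1+\omega_k$.

**Lemma 4.5.** *Let $k$ be good.*

*(a) We have $\ell_{k+1}\le(1-\alpha_k)\ell_k+C\alpha_k\ell_k\sigma_k$.*

*(b) If the step is short, then $\|g_{k+1}-(1+\omega_k)g_k\|\le C\omega_k^2\sigma_k$.*

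*(c) If $\|s_k\|$ is sufficiently small, then for all $\alpha\in[0,1]$,*

$$\|\Phi(x_k+\alpha s_k)-(1-\alpha)\Phi(x_k)\|\le C\|s_k\|^2.$$

*Proof.* Write (14) as $s=v+e$, where $e=-(x-y)+O(t\sigma)$. By (13), $e=O(t)$. Let $x'\in[x_k,x_{k+1}]$. Then $\operatorname{dist}(x',S)=O(t)$ and $x'-y=O(\sigma)$.

(a) Both $a'(x')v$ and $a'(x)v$ equal $\bar v+O(t\sigma)$. Also $(a'(x')-a'(x))e=O(t\sigma)$. Integration along the segment gives

$$a(x_{k+1})=(1-\alpha_k)a(x)+\alpha_ka^++O(\alpha_kt\sigma).$$

Take the $\beta$ components and use Lemma 4.4.

(b) Short steps satisfy $\alpha_k\le1/j_k$, and $s$ is bounded. After increasing $k_*$, the segment therefore lies in a fixed compact subset of $U$. By Lemma 4.3,

$$\Theta''(x')[v,v]=O(t^2\sigma^2),\qquad \Theta''(x')[v,e]=O(t^2\sigma),$$

and

$$\Theta''(x')[e,e]=\Theta''(y)[x-y,x-y]+O(t^2\sigma)=2t^2g+O(t^2\sigma).$$

Thus $\Theta''(x')[s,s]=O(t^2\sigma)$. Taylor's formula and the Newton equation give

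$$\Theta(x_{k+1})=(1-\alpha_k)\Theta(x)+O(\alpha_k^2t^2\sigma).$$

Divide by $t_{k+1}^2=(1-\alpha_k)^2t^2$.

(c) For $i\in N$, this is Taylor's formula on the set where $a_i\ge\mu/2$. For $i\in\beta$, Lemma 4.4 gives $(a_i^+,b_i^+)=O(\|s\|^2)$. Hence

$$(a_i,b_i)(x+\alpha s)=(1-\alpha)(a_i,b_i)(x)+O(\|s\|^2).$$

The result follows because $\rho$ is Lipschitz and positively homogeneous. $\square$

### 4.3 The rate of convergence

**Theorem 4.1.** *Let H1–H3 hold. Then the sequence generated by Algorithm 1 converges to a solution $x^*$, all sufficiently late steps are long, and $\alpha_k\to1$. There are $C>0$ and $\vartheta\in(0,1)$ such that, for all large $k$,*

$$\|x_{k+1}-x^*\|\le Ck^6\|x_k-x^*\|^2,\qquad \|x_k-x^*\|\le\vartheta^{2^k}. \tag{22}$$

*In particular, convergence is R-quadratic and has Q-order at least two. The limit minimizes $(r^*)^T(y+F(y))$ over $S$, with $r^*$ as in (8).*

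*Proof.* *Step 1: an increasing function.* Set $W_k=\|g_k\|-\ell_k$. For a short step at a good index, Lemma 4.5 and $\omega_k-\omega_k^2\le\alpha_k\le\omega_k$ give

$$W_{k+1}-W_k\ge\omega_k\sigma_k(1-C\omega_k-C\ell_k).$$

After a final adjustment of $k_*$ and $\ell_*$, we obtain

$$W_{k+1}-W_k\ge\tfrac12\omega_k\sigma_k. \tag{23}$$

For a long step at a good index, Lemma 4.4 gives $\sigma_k\le Cj_k\|\Phi(x_k)\|$. Also $\omega_k=1/(j_k^5\|\Phi(x_k)\|)$. With (7), this shows that both $\omega_k\sigma_k$ and $\sigma_k$ are $O(j_k^{-4})$. By Lemma 4.5(a),

$$W_{k+1}-W_k\ge-\ell_{k+1}-\|g_k\|\ge-C\sigma_k.$$

Thus (23) holds for long steps up to an error $O(j_k^{-4})$. These errors are summable, since each value of $j$ is used by at most one long step.

*Step 2: all late indices are good.* At good indices, $W_k$ and $\omega_k\sigma_k$ are bounded. Summing the inequalities of Step 1, we find a constant $C_1$ such that

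$$\sum_{k=k_1}^{k_2}\omega_k\sigma_k\le C_1$$

whenever $k_1,\dots,k_2$ are all good. Lemma 4.5(a) can be written as

$$\frac{\ell_{k+1}}{t_{k+1}}\le(1+C\omega_k\sigma_k)\frac{\ell_k}{t_k}.$$

On any such interval it therefore gives

$$\ell_{k_2+1}\le C_2\,\frac{t_{k_2+1}}{t_{k_1}}\,\ell_{k_1},\qquad C_2=e^{CC_1}.$$

Choose $k_1\ge k_*$ with $\ell_{k_1}\le\ell_*/C_2$. By induction, every $k\ge k_1$ is good, and

$$\ell_k=O(t_k),\qquad \sum_{k\ge k_1}\omega_k\sigma_k<\infty. \tag{24}$$

Since $\|x_{k+1}-x_k\|=O(\omega_k\sigma_k)$, the whole sequence converges to $x^*$.

*Step 3: the Newton step is small at late checkpoints.* Suppose that a sufficiently late checkpoint $k$, with $j=j_k$, satisfies

$$\|s_k\|>j\|\Phi(x_k)\|. \tag{25}$$

By Lemma 4.4 and (24),

$$W_k=\sigma_k-2\ell_k\ge C^{-1}j\|\Phi(x_k)\|>0.$$

All steps from $k$ until the next checkpoint $k'$ are short, so $W_{k'}\ge W_k$ by (23). Moreover, $\|\Phi(x_{k'})\|\le\|\Phi(x_k)\|/j$. As $\|s_{k'}\|\asymp\sigma_{k'}\ge W_{k'}$ and $j$ is large,

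$$\|s_{k'}\|\ge C^{-1}j^2\|\Phi(x_{k'})\|>(j+1)\|\Phi(x_{k'})\|.$$

Thus (25) also holds at $k'$. By induction, all subsequent steps are short, and $\sigma_l\ge W_l\ge W_k>0$ for every $l\ge k$. But $t_l\to0$ implies $\sum_l\omega_l=\infty$, contradicting (24).

Hence $\|s_k\|\le j_k\|\Phi(x_k)\|$ at every late checkpoint.

*Step 4: long steps are accepted.* Let $k$ be a late checkpoint and $j=j_k$. By (7), both $s_k$ and $j^6\|\Phi(x_k)\|$ are small. For the length tried in Step 2 of the algorithm, Lemma 4.5(c) bounds the left side of (6) by $Cj^2\|\Phi(x_k)\|^2$. By (11), the right side is at least $C^{-1}j^3\|\Phi(x_k)\|^2$. The long step is therefore accepted, and

$$\|\Phi(x_{k+1})\|\le2j^5\|\Phi(x_k)\|^2\le\|\Phi(x_k)\|/j. \tag{26}$$

Thus $k+1$ is again a checkpoint. All late steps are long, and $\alpha_k\to1$.

For large $k$, (26) gives

$$\|x_k-x^*\|\le\sum_{l\ge k}j_l\|\Phi(x_l)\|\le2j_k\|\Phi(x_k)\|.$$

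Together with (26), $j_k\le k+2$ and $\|\Phi(x_k)\|\le C\|x_k-x^*\|$, this proves the first inequality in (22).

Finally, $p_k=4j_k^5\|\Phi(x_k)\|$ tends to zero and satisfies $p_{k+1}\le p_k^2$ as soon as $(j_k+1)^5\le2j_k^5$. Since $\|x_k-x^*\|\le p_k$, the second inequality follows. The minimizing property is that of Theorem 3.1. $\square$

When $\Phi(x_0)>0$, the function minimized by $x^*$ is a weighted $\ell_1$ norm of $(y,F(y))$. By (8), its weights are proportional to the initial residuals up to factors between $e^{-5\eta}$ and $e^{5\eta}$.

## 5 Additional convergence results

For linear problems, monotonicity can be weakened. A matrix $M$ is *column sufficient* if $h_i(Mh)_i\le0$ for all $i$ implies that all these products vanish. It is *sufficient* if both $M$ and $M^T$ are column sufficient.

We use two published facts. A feasible linear complementarity problem with a sufficient matrix is solvable [20]. Also, for every sufficient $M$ there is $\kappa\ge0$ such that [21]

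$$h^TMh\ge-4\kappa\sum_i\max\{h_i(Mh)_i,0\}\qquad(h\in\mathbb R^n). \tag{27}$$

**Theorem 5.1.** *Let $F(x)=Mx+q$ with $M$ sufficient, and suppose that some $y\ge0$ satisfies $F(y)\ge0$. From every $x_0$ with $\Phi(x_0)>0$, Algorithm 1 converges to a solution and (22) holds. If some $y>0$ satisfies $F(y)>0$, the same is true from every $x_0\in\Omega$, and hence from almost every starting point.*

*Proof.* The problem is solvable, and H3 holds by [18]. We replace each use of monotonicity.

Nonsingularity in Lemma 2.2 follows from column sufficiency.

If $y+R\ge0$ and $F(y)+R\ge0$, each product $(x-y)_i(F(x)-F(y))_i$ is at most $cR_i^2+(y_i+R_i)(F_i(y)+R_i)$. By (27), inequality (4) then holds with its right side multiplied by $1+4\kappa$. This gives boundedness under H2(b) as before. Under H2(a), take $y\in S$ to obtain $R(x_k)^T(\tilde x_k+\tilde w_k)=O(t_k)$, which again gives boundedness. Theorem 3.1 therefore holds, except for the minimizing property.

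For $y,y'\in S$, all the products $(y-y')_i(M(y-y'))_i$ are nonpositive, so they vanish. Thus $y_iF_i(y')=0$ for all $i$. Since $F$ is affine, Lemma 4.1 follows, except for (10). Lemmas 4.2 and 4.3 are unchanged.

In Section 4.2, keep $V_0$, but let $P$ be the orthogonal projector onto

$$L=\{p:p_\beta=0,\ p^Tb'=0\}.$$

Now $Pb\equiv0$, so Lemma 4.3 still applies to $\Theta=PR$. The only remaining use of monotonicity or of (10) is in the proof of (20).

We have $P\tilde b=PR(x)=t^2g$. Viewed in the coordinates $N$, the space $L$ is the orthogonal complement of the range of $b_N'$. Since $\tilde b_N=O(t^2)$, there is $u=O(t^2)$ with

$$b_N'u=t^2g_N-\tilde b_N.$$

In the affine case, $b^z=0$ and $a^z_\beta=0$. Hence the product $(a'(h-u))_i(b'(h-u))_i$ equals

$$\begin{cases}(\xi_i\tilde a_i+O(\ell))(-\xi_i\tilde b_i-t^2g_i),&i\in N,\\ (\xi_i\tilde a_i+O(t^2))(-\xi_i\tilde b_i+O(t^2)),&i\in\beta.\end{cases}$$

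In both cases it is $-cR_i(x)^2\xi_i^2+O(t^2\sigma Z)$. Applying (27) to $h-u$ gives $\|\xi\|^2=O(\sigma Z)$, and therefore $Z=O(\sigma)$.

Next, $Pb^+=0$, so $t^2g=P(\tilde b+b^+)$. For $i\in N$,

$$\tilde b_i+b_i^+=-\xi_i\tilde b_i,\qquad \xi_i\tilde a_i=a_i^+-\tilde a_i=O(\|s\|+t).$$

Thus $g=O(\|s\|+t)$, which completes the proof of (20). The rest of the proof of convergence and of (22) is unchanged.

Finally, under strict feasibility no $F_i$ vanishes identically. The complement of $\Omega$ is then contained in finitely many hyperplanes. $\square$

## 6 Some examples

**Example 6.1 (unit steps can leave the solution set).** Consider the monotone mappings

$$F^\pm(x)=(x_1\pm x_2-1)\,(1,\pm1)^T.$$

For $x\in\Omega$, put $d_i=\tilde x_i/\tilde w_i=\tilde x_i^2/(cR_i(x)^2)$. Lemma 2.2 gives

$$x+s=\frac{(d_1,\pm d_2)}{1+d_1+d_2}.$$

As $x$ tends to a solution $y>0$, we have $|R_1(x)/R_2(x)|\to1$. Hence

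$$x+s\longrightarrow\frac{(y_1^2,\pm y_2^2)}{y_1^2+y_2^2}. \tag{28}$$

For $F^-$ and $y=(2,1)$, this limit is $(\frac45,-\frac15)$. A unit step taken arbitrarily close to $S$ thus lands at a distance from $S$ that is bounded away from zero.

**Example 6.2 (a limit with only singular Jacobians).** For $F^+$, start at $x_0=(-1,-1)$. The iterates remain symmetric, so Theorem 4.1 gives convergence of order two to $(\frac12,\frac12)$. Near this point $\Phi$ is smooth, and its Jacobian at the point has rank one. Along $S$, the limit (28) is the map $\theta\mapsto\theta^2/(\theta^2+(1-\theta)^2)$, whose derivative at $\frac12$ is $2$. This is the instability measured by $g_k$.

**Example 6.3 (H3 cannot be omitted).** Let $n=1$ and $F(x)=(x-1)^3$. Then $\Phi$ is smooth near the unique solution $1$ and has a triple zero there. The Newton step is $-\frac13(x-1)+o(|x-1|)$. No choice of lengths in $(0,1]$ gives superlinear convergence, unless an iterate lands exactly on the solution.

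## 7 Conclusions

For solvable monotone $C^4$ problems with a local error bound, and for feasible sufficient linear problems, the Kanzow–Kleinmichel Newton equation needs no modification. Step lengths alone give convergence of order two from every point with positive residual, for every $\lambda\in(0,4)$.

The estimate (22) contains a polynomial factor, so we do not claim Q-quadratic convergence. The short steps were chosen for the proof, and we give neither a bound on their number nor numerical tests. It remains open here whether the usual Armijo rule has the same property. Extending the theorem to the unmodified secant directions of [5] also needs a further idea, since Lemma 4.4 uses the exact Jacobian at the scale $\|\Phi(x_k)\|^2$.
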